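# Canonical Variate Analysis Attains the Maximum Likelihood in Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Larimore's subspace algorithm, canonical variate analysis (CVA), with Gaussian maximum likelihood. The two are known to be asymptotically equivalent for stable systems without inputs. Equivalence has remained open for systems with white inputs and for systems with unit roots. We prove it in both cases, with finite sample bounds. Given one trajectory of length $N$ and logarithmic horizons, the log-likelihood of the CVA estimate is, with high probability, within $O(\log^5 N/N)$ of the global maximum. The two parameter estimates differ by $O(\log^{5/2}N/N)$, so CVA is asymptotically efficient under white inputs. The bounds are uniform over compact sets of minimal, non-explosive systems with a stable Kalman filter. We also show that CVA estimates unit roots at rate $1/N$, whatever their frequencies and Jordan structure. The proofs combine persistence of excitation in finite time with a pathwise bound on the CVA error in terms of the likelihood score.

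## 1 Introduction

State-space models in innovation form,
$$
x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+Du_t+e_t, \tag{1}
$$
are fitted to data throughout control, signal processing and econometrics. The statistical benchmark is maximum likelihood (ML), or the prediction error method [1, 2], which requires a non-convex search. Subspace algorithms need only least squares and one singular value decomposition (SVD). Larimore introduced the CVA subspace algorithm [3] and argued that it is as accurate as ML [4].

The closest earlier result is due to Bauer [5]. He proved that CVA and pseudo ML are asymptotically equivalent when there are no inputs and the spectral radius satisfies $\rho(A)<1$. For white inputs, Bauer and Ljung [6] showed that CVA has the best weighting among algorithms of its type. As He et al. [7] point out, there has been no proof that it is efficient in that case. For general inputs, closely related algorithms do not reach the Cramér–Rao bound [8]. Other multi-step least squares methods are efficient [9], but this does not decide the question for CVA.

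Less is known when $A$ has eigenvalues on the unit circle. Consistency of CVA or of an adapted version, and certain limit laws, are available for processes integrated of order one, possibly at several frequencies [10, 11]. Likelihood theory for such state-space models has been developed for particular low orders of integration [12, 13].

Finite sample methods can avoid such case distinctions. They were developed for fully observed systems in [14, 15]. Tsiamis and Pappas [16] extended them to a subspace algorithm without inputs. Their key observation is that past outputs split into a state part and a noise part that are almost orthogonal in the sample, even when the state grows polynomially. They obtained error bounds of order $N^{-1/2}$, up to logarithms, for $\rho(A)\le1$. Bounds of the same order for weighted algorithms and stable systems appear in [7]. Such bounds cannot establish efficiency, which requires a comparison with ML at precision $o(N^{-1/2})$.

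We use the observation of [16] to make this comparison. Our contributions are the following.

- We prove that CVA is asymptotically efficient under white inputs.
- We prove that CVA nearly maximizes the likelihood globally, for all non-explosive systems, with white inputs or none. To our knowledge, the finite sample bound and its $1/N$ rate are new even in the setting of [5].
- We give error bounds for CVA with no $\log N$ factors, including the rate $1/N$ for unit roots of any multiplicity.

The main text outlines the argument, and the appendices contain complete proofs.

## 2 Problem formulation

In (1), let $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $u_t\in\mathbb R^r$. The case $r=0$ is allowed. We write $M^*$ for the transpose and $\|M\|$ for the spectral norm. A list of vectors in parentheses denotes their stacked column. Put
$$
v_t=(u_t,y_t),\quad \eta_t=(u_t,e_t),\quad \varphi_t=(x_t,u_t),\quad w_t=(x_t,u_t,e_t).
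$$
With $F=A-KC$, $G=[\,B-KD\ \ K\,]$ and $H=[\,C\ \ D\,]$, model (1) is equivalent to the predictor
$$
x_{t+1}=Fx_t+Gv_t,\qquad e_t=y_t-H\varphi_t. \tag{2}
$$
We parametrize models by $\theta=(F,G,H)$. If $D=0$ is known, read $\varphi_t=x_t$ and $H=C$ throughout. The proofs cover both conventions. The true system and its signals carry the superscript $\circ$.

**Assumption 1.** The order $n$ is known. The true system lies in a compact set $\mathcal S$ on which $\rho(A)\le1$, $\rho(F)<1$, $(A,C)$ is observable and $(A,[B\ K])$ is controllable. ⋄

**Assumption 2.** The vectors $x_0^\circ,u_0,e_0^\circ,u_1,e_1^\circ,\dots$ are independent. For some $\sigma>0$, each $\eta_t^\circ$ has mean zero and covariance $\Sigma=\operatorname{diag}(\Sigma_u,\Omega^\circ)\succeq\sigma^{-2}I$, and $\mathbb E\exp(a^*\eta_t^\circ)\le \exp(\sigma^2\|a\|^2/2)$ for all $a$. Also $\mathbb E\exp(\|x_0^\circ\|^2/\sigma^2)\le2$. ⋄

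We observe $v_t$ for $t\in\mathcal N=\{0,\dots,N-1\}$. Let $x_t(\theta)$ and $e_t(\theta)$ be obtained by running (2) on the data from $x_0=0$. After maximizing over the innovation covariance, the conditional Gaussian log-likelihood is, up to a constant,
$$
\ell(\theta)=-\frac N2\log\det\Omega(\theta),\qquad \Omega(\theta)=\frac1N\sum_{t\in\mathcal N}e_t(\theta)e_t(\theta)^*. \tag{3}
$$
An ML estimate $\tilde\theta$ is a maximizer of $\ell$ over $\Theta=\{\theta:\rho(F)\le1\}$. This set is unbounded, contains non-minimal models, and places no restriction on $A$. Both $\ell$ and $\Theta$ are invariant under changes of state basis.

**Problem 1 (Equivalence of CVA and ML).** Let $\hat\theta$ be the CVA estimate. Bound $\ell(\tilde\theta)-\ell(\hat\theta)$ and, in suitable bases, $\|\hat\theta-\tilde\theta\|$, with probability at least $1-\delta$. Decide whether these quantities are $o(1)$ and $o(N^{-1/2})$, respectively. ⋄

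All constants depend only on $\mathcal S$, $\sigma$ and the dimensions. We write $a\lesssim b$ if $a\le cb$ for such a constant, using the semidefinite order for symmetric matrices. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. A matrix is $O(b)$ if its norm is $\lesssim b$.

## 3 The CVA Subspace Algorithm

Fix past and future horizons $p,f$ and let $\mathcal I=\{p,\dots,N-f\}$. For a sequence $a_t$, let $[a_t]_{\mathcal J}$ be the matrix with columns $a_t$, $t\in\mathcal J$. We omit the subscript when $\mathcal J=\mathcal I$. Let $\Pi_M$ be the orthogonal projector onto the row space of $M$. Define
$$
z_t=(v_{t-p},\dots,v_{t-1}),\quad Z=[z_t],\quad Y=[(y_t,\dots,y_{t+f-1})],\quad U=[(u_t,\dots,u_{t+f-1})].
$$
Put $Q=I-\Pi_U$, with $Q=I$ if there are no inputs.

### 3.1 State Estimation

The canonical correlations between past and future, given the future inputs, are the singular values of
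$$
(YQY^*)^{-1/2}\,YQZ^*\,(ZQZ^*)^{-1/2}. \tag{4}
$$
Let $V_1$ contain the $n$ leading right singular vectors. The state estimate is
$$
\hat x_t=\hat{\mathcal K}z_t,\qquad \hat{\mathcal K}=V_1^*(ZQZ^*)^{-1/2}. \tag{5}
$$

### 3.2 Regression for the System Matrices

Let $\hat\varphi_t$ be $\varphi_t$ with $\hat x_t$ in place of $x_t$. The estimate $\hat\theta$ is given by
$$
\hat H=[y_t]\,[\hat\varphi_t]^\dagger,\qquad [\,\hat F\ \ \hat G\,]=[\hat x_{t+1}]\,[(\hat x_t,v_t)]^\dagger. \tag{6}
$$
Equivalently, $\hat A,\hat B,\hat K$ come from regressing $\hat x_{t+1}$ on $\hat x_t$, $u_t$ and the residual $y_t-\hat H\hat\varphi_t$. When $D$ is estimated, this residual is orthogonal to the other regressors, and (6) is the usual algorithm. When $D=0$ is imposed, we keep the residual in the regression.

Multiplying $\hat{\mathcal K}$ on the left by an invertible matrix only changes the basis of $\hat\theta$.

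## 4 Finite Sample Comparison with Maximum Likelihood

For $\delta\in(0,1/2]$, set
$$
\tau=\log(1/\delta),\qquad L=p+f+\tau,\qquad \gamma=L^{5/2}/\sqrt N.
$$
All theorems below assume Assumptions 1 and 2 and, for sufficiently large constants $c_0,c_1$,
$$
p,f\ge c_0\log N,\qquad N\ge c_1L^5. \tag{7}
$$

**Theorem 1 (CVA attains the maximum likelihood).** With probability at least $1-\delta$, the estimate $\hat\theta$ is well defined, $\rho(\hat F)<1$, and $\ell$ attains its maximum on $\Theta$. On the same event, every maximizer $\tilde\theta$ satisfies
$$
0\le\ell(\tilde\theta)-\ell(\hat\theta)\lesssim\frac{L^5}{N},\qquad 
\sum_{t\in\mathcal N}\|e_t(\hat\theta)-e_t(\tilde\theta)\|^2\lesssim\frac{L^5}{N}, \tag{8}
$$
and, in suitable bases,
$$
\|\tilde\theta-\theta^\circ\|\lesssim\sqrt{L/N},\qquad \|\hat\theta-\tilde\theta\|\lesssim L^{5/2}/N. \tag{9}
$$
⋄

**Corollary 1 (Efficiency).** Let $p,f\ge c_0\log N$ and $p+f=o(N^{1/5})$. Let $\pi$ be a function of the system that is invariant under changes of basis and continuously differentiable near $\theta^\circ$. Then
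$$
\sqrt N\big(\pi(\hat\theta)-\pi(\tilde\theta)\big)\to0\quad\text{in probability}.
$$
If, in addition, $\rho(A^\circ)<1$, the inputs are i.i.d. and the innovations are Gaussian, then CVA is asymptotically normal with the Cramér–Rao covariance. ⋄

**Remark 1 (Interpretation).** Neither quantity in (8) is divided by $N$. Thus the total squared difference between the two sequences of predictions tends to zero. The CVA estimate can also replace the unrestricted maximizer in any likelihood ratio statistic without changing its limit law. The choice $p=f=\lceil\log^2N\rceil$, $\delta=1/N$ satisfies (7) for large $N$ and needs no knowledge of $\mathcal S$. ⋄

**Remark 2 (Uniformity).** The true system may vary with $N$ inside $\mathcal S$. Theorem 1 therefore covers roots that approach the unit circle, or each other, at any speed. ⋄

The proof has three steps:

1. Show that the data are persistently exciting and that no single sample has much influence.
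2. Show that every global maximizer is close to the true system.
3. Bound the distance from CVA to any nearby model by the score of that model.

### 4.1 Persistence of Excitation and Leverage

Iterating (2) gives, for any model and any initial state,
$$
y_{t+j}-Du_{t+j}-\sum_{i<j}CF^{j-1-i}Gv_{t+i}=CF^jx_t+e_{t+j}. \tag{10}
$$
A white input can be treated as an additional output that consists of noise alone. After a triangular transformation, $z_t$ is then a state term plus a window of white noise, and the splitting argument of [16] applies.

Call an interval $\mathcal J\subseteq\mathcal N$ *long* if it omits at most $2L$ indices. For the true system, define
$$
\Gamma_j=\sum_{i<j}A^i[B\ K]\,\Sigma\,[B\ K]^*(A^i)^*,\qquad \Xi^\circ=\sum_{t\in\mathcal N}w_t^\circ w_t^{\circ*}.
$$
Set $k=\lfloor N/(c_2\tau)\rfloor$ for a sufficiently large constant $c_2$.

**Theorem 2 (Excitation and leverage).** With probability at least $1-\delta$, the following hold.

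(i) We have $\|x_0^\circ\|+\max_{t\in\mathcal N}\|\eta_t^\circ\|\lesssim\sqrt L$. For every long $\mathcal J$ and $h\ge0$ with $\mathcal J+h\subseteq\mathcal N$,
$$
\sum_{t\in\mathcal J}\eta^\circ_{t+h}\eta_t^{\circ*}=N\Sigma\,\mathbf 1_{h=0}+O(\sqrt{NL}).
$$

(ii) We have $\Xi^\circ\gtrsim N\operatorname{diag}(\Gamma_k,I)\gtrsim NI$, and $w_t^{\circ*}(\Xi^\circ)^{-1}w_t^\circ\lesssim L/N$ for all $t\in\mathcal N$.

(iii) We have $ZZ^*\gtrsim NI$, and $z_t^*(ZZ^*)^{-1}z_t\lesssim L^2/N$ for $p\le t\le N$. Moreover, $\|[\eta^\circ_{t+j}]\Pi_Z\|\lesssim\sqrt L$ for $0\le j<f$. ⋄

The quadratic forms in (ii) and (iii) are the leverages of individual samples. They matter because CVA and ML sum over different time ranges, and the state can be large at the end of the trajectory. By (ii) and (7),
$$
\sum_{t\in\mathcal J}w_t^\circ w_t^{\circ*}\succeq\tfrac12\,\Xi^\circ\quad\text{for every long }\mathcal J. \tag{11}
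$$

### 4.2 Localization of the Global Maximum

**Theorem 3 (Localization).** There is a constant $\kappa$ such that the following holds with probability at least $1-\delta$. The matrix $\Omega(\theta)$ is positive definite on $\Theta$, and $\ell$ attains its maximum there. Every $\theta\in\Theta$ with $\ell(\theta)\ge\ell(\theta^\circ)$ has a basis in which its signals, started from $x_0=0$, satisfy
$$
\|\theta-\theta^\circ\|\le\kappa\sqrt{L/N},\qquad \|[w_t-w_t^\circ]_{\mathcal N}\|\le\kappa\sqrt L. \tag{12}
$$
⋄

### 4.3 The CVA Error and the Score

A *reference* is a model $\theta$, together with an initial state, whose signals from (2) satisfy (12). It may depend on the entire sample. For a reference, let $\Omega=N^{-1}\sum_{t\in\mathcal N}e_te_t^*$ and define the adjoint state
$$
\lambda_t=\sum_{j=0}^{N-1-t}(CF^j)^*\Omega^{-1}e_{t+j},\qquad \lambda_N=0.
$$
When $x_0=0$, differentiating (2) and (3) gives
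$$
d\ell=\sum_{t\in\mathcal N}e_t^*\Omega^{-1}\,dH\,\varphi_t+\sum_{t\in\mathcal N}\lambda_{t+1}^*(dF\,x_t+dG\,v_t). \tag{13}
$$
The vectors $(x_t,v_t)$ and $w_t$ are related by an invertible matrix. Hence the self-normalized score
$$
\operatorname{sc}(\theta)=\big\|[e_t]_{\mathcal N}\Pi_{[\varphi_t]_{\mathcal N}}\big\|+\big\|[\lambda_{t+1}]_{\mathcal N}\Pi_{[w_t]_{\mathcal N}}\big\|
$$
vanishes at stationary points of $\ell$.

**Theorem 4 (Pathwise score bound).** On the event of Theorem 2, CVA is well defined. For every reference $\theta$, there is a basis of $\hat\theta$ in which
$$
a_t=(\hat F-F)x_t+(\hat G-G)v_t,\qquad b_t=(\hat H-H)\varphi_t
$$
satisfy
$$
\|[a_t]_{\mathcal N}\|+\|[b_t]_{\mathcal N}\|\lesssim \operatorname{sc}(\theta)+\gamma. \tag{14}
$$
⋄

The central step is the expansion
$$
[\hat x_t-x_t]=M^{-1}[\lambda_t]\,\Pi_Z+O(\gamma),\qquad M=\sum_{j<f}(CF^j)^*\Omega^{-1}CF^j. \tag{15}
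$$
It says that the CVA weighting makes the state error a projection of the adjoint state of the likelihood. To first order, the regressions (6) depend only on the correlations that appear in (13). Since the bound is pathwise, we can take the ML estimate as the reference. Its score is zero, and Theorem 1 follows without any computation of asymptotic variances.

## 5 Accuracy in the Presence of Unit Roots

Taking the true system as the reference gives error bounds for CVA itself.

**Theorem 5 (Rates).** With probability at least $1-\delta$, there is a basis of $\hat\theta$ in which
$$
\|(\hat A-A^\circ)\Gamma_k^{1/2}\|+\|(\hat C-C^\circ)\Gamma_k^{1/2}\|+\|\hat B-B^\circ\|+\|\hat D-D^\circ\|+\|\hat K-K^\circ\|\lesssim\sqrt{\tau/N}. \tag{16}
$$
On the same event, $\rho(\hat A)\le1+c\tau/N$ for a constant $c$. If $\mu$ is an eigenvalue of $A^\circ$ with $|\mu|=1$ and algebraic multiplicity $l$, then at least $l$ eigenvalues of $\hat A$, counted with multiplicity, lie within $c\tau/N$ of $\mu$. ⋄

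**Remark 3 (Superconsistency).** Since $\Gamma_k\gtrsim I$, all matrices are estimated at rate $N^{-1/2}$ with no $\log N$ factor. For a Jordan block of size $l$, an unweighted bound of this order would only locate the eigenvalue to within $N^{-1/(2l)}$. The weight $\Gamma_k^{1/2}$ in (16) improves this to $1/N$ for every $l$. ⋄

## 6 Discussion and Future Work

Knowledge of the order is not essential. Appendix D shows that the $n$-th canonical correlation is bounded below and that the next one is $O(L/\sqrt N)$. Thresholding at $N^{-1/4}$ therefore recovers $n$.

Whiteness of the input makes the future inputs almost orthogonal to the past. We make no claim for colored inputs, feedback or explosive systems. Our noise assumption is stronger than the martingale assumptions of the asymptotic literature, and it would be useful to relax it. We have not optimized the power of $L$ or tracked the dependence on $n$, which our proofs allow to be exponential.

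## Appendix A: Auxiliary Results

Each proof uses events whose total failure probability is $O(\delta)$. Replacing $\delta$ by a fixed fraction of itself changes only constants. Let $\mathcal F_t$ be generated by $x_0^\circ,\eta_0^\circ,\dots,\eta_t^\circ$, and let $\mathcal F_t^+$ also include $u_{t+1}$.

By compactness, $\Gamma_n\gtrsim I$. There are also $\bar\rho<1$ and a closed neighborhood $\mathcal S'$ of $\mathcal S$, of fixed radius, on which
$$
\|F^j\|\lesssim\bar\rho^{\,j},\qquad \sum_{j<n}(CF^j)^*CF^j\gtrsim I. \tag{A.1}
$$
Choose $c_0\ge1$ so that $\bar\rho^{\min(p,f)}\le N^{-n-4}$. In particular, $L\ge\log(N/\delta)$. The constant $c_1$ is chosen last. It makes $\gamma$ as small as needed, ensures $p,f,k>2n$, and places every reference in $\mathcal S'$.

The first lemma is Theorem 1 of [17], applied to each coordinate.

**Lemma A.1 (Self-normalized bound).** Let $(\mathcal H_t)$ be a filtration. Let $\xi_t\in\mathbb R^d$ be $\mathcal H_t$-measurable, with coordinates that are conditionally $\sigma$-sub-Gaussian given $\mathcal H_{t-1}$. Let $\phi_t$ be $\mathcal H_{t-1}$-measurable. Fix $V\succ0$ and an interval $\mathcal J$, and put $\Phi=[\phi_t]_{\mathcal J}$. With probability at least $1-\delta$,
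$$
\|[\xi_t]_{\mathcal J}\Phi^*(V+\Phi\Phi^*)^{-1/2}\|^2\le d\sigma^2\Big(\log\det(I+V^{-1}\Phi\Phi^*)+2\log\frac d\delta\Big).
$$
⋄

Whenever $\Phi\Phi^*\gtrsim V$, the lemma also bounds $\|[\xi_t]_{\mathcal J}\Pi_\Phi\|^2$, up to a constant.

The second lemma is a form of the splitting step in [16, Theorem 2].

**Lemma A.2 (Splitting).** If $EE^*\succeq4\|E\Pi_X\|^2I$, then for all $a,b$,
$$
\|a^*X+b^*E\|^2\ge\tfrac12\|a^*X\|^2+\tfrac12\|b^*E\|^2.
$$
⋄

*Proof.* The cross term satisfies $2|b^*EX^*a|\le2\|b\|\,\|E\Pi_X\|\,\|a^*X\|\le\|b^*E\|\,\|a^*X\|$. Apply the arithmetic–geometric mean inequality. ∎

Characteristic polynomials are a standard way to control marginally stable dynamics [18, 19]. We apply them to powers of $A$.

**Lemma A.3 (Growth).** For the true system, $\|A^j\|\lesssim(1+j)^{n-1}$. Moreover, $\Gamma_l\lesssim(l/k)^{2n-1}\Gamma_k$ for $l\ge k$. ⋄

*Proof.* By the Schur form, the first bound holds for every $n\times n$ matrix of bounded norm and spectral radius at most one.

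Let $h=\lfloor k/n\rfloor$. The characteristic polynomial of $A^h$ has coefficients bounded by $2^n$, so the first bound applies to its companion matrix. By Cayley–Hamilton,
$$
A^{ih}=\sum_{j<n}\alpha_{ij}A^{jh},\qquad |\alpha_{ij}|\lesssim(1+i)^{n-1}.
$$
Cauchy–Schwarz gives $A^{ih}\Gamma_h(A^{ih})^*\lesssim(1+i)^{2n-2}\Gamma_{nh}$. Sum over $0\le i<\lceil l/h\rceil$ and use $\Gamma_{nh}\preceq\Gamma_k$. ∎

## Appendix B: Proof of Theorem 2

Only the true system occurs here, so we drop the superscript $\circ$.

**Step 1: Noise.** The first claim of (i) follows from sub-Gaussian tails and a union bound.

For $h\ge1$, divide the products $\eta_{t+h}\eta_t^*$ into two classes according to the parity of $\lfloor t/h\rfloor$. Within each class they are independent, centered and sub-exponential. For $h=0$, the same is true of $\eta_t\eta_t^*-\Sigma$. Bernstein's inequality and a union bound over at most $N^3$ pairs $(\mathcal J,h)$ prove (i).

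Together with Lemma A.3, this gives $\|w_t\|\lesssim N^{n+1}$ on $\mathcal N$.

**Step 2: State excitation.** We use the block small-ball argument of [14]. For $s\le t$, write $x_t=A^{t-s}x_s+\xi_{s,t}$. The vector $\xi_{s,t}$ is independent of $\mathcal F_{s-1}$ and has covariance $\Gamma_{t-s}$. Each $a^*\xi_{s,t}$ is sub-Gaussian with variance proxy at most $\sigma^4a^*\Gamma_{t-s}a$.

Since $A^t(A^t)^*\lesssim A^t\Gamma_n(A^t)^*\preceq\Gamma_{t+n}$, we have $\mathbb Ex_tx_t^*\lesssim\Gamma_{t+n}$. Put $\Xi_x=\sum_{t\in\mathcal N}x_tx_t^*$. By Lemma A.3 and Markov's inequality, with probability at least $1-\delta$,
$$
\operatorname{tr}\big((N\Gamma_k)^{-1}\Xi_x\big)\lesssim R_0:=(N/k)^{2n-1}/\delta. \tag{B.1}
$$

Fix $a$ with $a^*\Gamma_ka=1$. The interval $\mathcal J_0=\mathcal N\cap[N/4,3N/4]$ contains at least $N/(5k)$ disjoint blocks of length $2k$. Consider a block starting at $s$ and a time $t$ in its second half. Conditionally on $\mathcal F_{s-1}$, the second moment of $a^*x_t$ is at least one. Its fourth moment is at most a constant times the square of its second moment. Paley–Zygmund therefore gives a constant $c>0$ with
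$$
\mathbb P\big((a^*x_t)^2\ge1/2\mid\mathcal F_{s-1}\big)\ge c.
$$
So, with conditional probability at least $c/2$, this inequality holds at a fraction at least $c/2$ of the times in the second half. A Chernoff bound over the blocks gives
$$
\sum_{t\in\mathcal J_0}(a^*x_t)^2\gtrsim N
$$
except with probability $e^{-c'N/k}$, for a constant $c'>0$.

Apply this with $\Gamma_k^{1/2}a$ ranging over a net of the unit sphere whose radius is a small multiple of $R_0^{-1/2}$. The net has $O(R_0^{n/2})$ points. Since $N/k\ge c_2\tau$, the total failure probability is at most $\delta$ for large $c_2$. By (B.1), the bound extends from the net to the sphere. Every long interval contains $\mathcal J_0$, so
$$
\sum_{t\in\mathcal J}x_tx_t^*\gtrsim N\Gamma_k\gtrsim NI\quad\text{for every long }\mathcal J. \tag{B.2}
$$

**Step 3: State leverage.** Write $|x|^2=x^*\Xi_x^{-1}x$, so that $\sum_{t\in\mathcal N}|x_t|^2=n$. By a union bound, with probability at least $1-\delta$,
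$$
\|\Gamma_k^{-1/2}\xi_{s,t}\|^2\lesssim L\quad\text{for all }s,t\in\mathcal N\text{ with }0\le t-s\le k.
$$
By (B.2), these vectors satisfy $|\xi_{s,t}|^2\lesssim L/N$. For $t\le k$ we also have $A^t(A^t)^*\lesssim\Gamma_{k+n}\lesssim\Gamma_k$. Hence $|x_t|^2\lesssim L/N$ for $t\le k$.

Now let $t>k$ and $1\le h\le k/n$. Write the characteristic polynomial of $A^h$ as $\sum_{i=0}^n\alpha_iz^{n-i}$, where $\alpha_0=1$ and $|\alpha_i|\le2^n$. Cayley–Hamilton gives
$$
\sum_{i=0}^n\alpha_ix_{t-ih}=\sum_{i=0}^n\alpha_i\,\xi_{t-nh,\,t-ih}.
$$
Therefore $|x_t|^2\lesssim\sum_{i=1}^n|x_{t-ih}|^2+L/N$. For fixed $i$, the indices $t-ih$ are distinct as $h$ varies. Averaging over $h$ gives $|x_t|^2\lesssim1/k+L/N$. Thus
$$
x_t^*\Xi_x^{-1}x_t\lesssim L/N\quad\text{for all }t\in\mathcal N. \tag{B.3}
$$

**Step 4: Proof of (ii).** Lemma A.1 with $V=NI$, together with (B.2) and the polynomial bound on the state, gives
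$$
\|[\eta_t]_{\mathcal N}\Pi_{[x_t]_{\mathcal N}}\|\lesssim\sqrt L.
$$
By (i) and Lemma A.2, $\Xi\gtrsim\operatorname{diag}(\Xi_x,NI)$. Part (ii) follows from (B.2), (B.3) and $\|\eta_t\|^2\lesssim L$.

**Step 5: Proof of (iii).** By (10) and (A.1), a deterministic invertible matrix of bounded norm maps $z_t$ to
$$
\zeta_t=\mathcal O_-x_{t-p}+(\eta_{t-p},\dots,\eta_{t-1}).
$$
Here $\mathcal O_-$ stacks the blocks $\begin{bmatrix}0\\CF^j\end{bmatrix}$ for $0\le j<p$, and $\|\mathcal O_-\|\lesssim1$. Write $[\zeta_t]=\mathcal O_-X_-+E_-$, with $X_-=[x_{t-p}]$.

Applying (i) to each block gives
$$
E_-E_-^*=N(I\otimes\Sigma)+O(L\sqrt{NL})\asymp NI.
$$
Apply Lemma A.1 to $\phi_t=x_t$ and $\xi_t=\eta_{t+j}$ on $\mathcal I-p$, with $\mathcal H_t=\mathcal F_{t+j}$ and $V=NI$. A union bound over $0\le j<p$ gives $\|E_-\Pi_{X_-}\|\lesssim\sqrt{pL}\le L$. Lemma A.2 now yields
$$
[\zeta_t][\zeta_t]^*\asymp\mathcal O_-X_-X_-^*\mathcal O_-^*+NI. \tag{B.4}
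$$
In particular, $ZZ^*\gtrsim NI$.

By (B.3), $X_-X_-^*\succeq\Xi_x/2$. Thus, for every $b$ and $p\le t\le N$,
$$
|b^*\zeta_t|\lesssim\sqrt{L/N}\,\|b^*\mathcal O_-X_-\|+L\|b\|.
$$
Together with (B.4), this proves the leverage bound for $z_t$.

The first term on the right of (B.4) has rank at most $n$ and norm polynomial in $N$. Consequently,
$$
\log\det(I+N^{-1}[\zeta_t][\zeta_t]^*)\lesssim p+\log N\lesssim L.
$$
Lemma A.1 with $\phi_t=\zeta_t$ and $\xi_t=\eta_{t+j}$, and a union bound over $0\le j<f$, prove the last claim. ∎

## Appendix C: Proof of Theorem 3

We intersect all events below with that of Theorem 2.

**Step 1: A compact family of regressions.** Let $q$ be the backward shift on sequences indexed by $\mathcal N$, with zero values at negative times. The prediction of model $\theta$ is $g_\theta(q)v_t$, where
$$
g_\theta(q)=[\,D\ \ 0\,]+qC(I-qF)^{-1}G.
$$
Put $\alpha(q)=\det(I-qF)\det(I-qF^\circ)$. For $\theta\in\Theta$, this belongs to the compact set $\mathcal A$ of real polynomials $\prod_{i=1}^{2n}(1-\mu_iq)$ with $|\mu_i|\le1$.

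The matrix polynomial $\alpha(g_\theta-g_{\theta^\circ})$ has degree at most $2n$, and its constant term acts only on $u_t$. Collecting its coefficients in a matrix $\Upsilon$, we get
$$
[e_t(\theta)]_{\mathcal N}=E_0-\Upsilon\Phi_\alpha,
$$
where
$$
E_0=[e_t(\theta^\circ)]_{\mathcal N},\qquad \Phi_\alpha=[\alpha(q)^{-1}\psi_t]_{\mathcal N},\qquad \psi_t=(u_t,v_{t-1},\dots,v_{t-2n}).
$$

As operators on $\mathbb R^N$, $\|\alpha(q)\|\le4^n$ and $\|\alpha(q)^{-1}\|\le N^{2n}$. The vector $\psi_t$ consists of distinct coordinates of $z_{t+1}$. Theorem 2(iii) therefore gives $\Phi_\alpha\Phi_\alpha^*\gtrsim NI$ for all $\alpha\in\mathcal A$.

Both $\|\Phi_\alpha\|$ and the Lipschitz constant of $\alpha\mapsto\Phi_\alpha$ are polynomial in $N$. The Lipschitz constant of $\Pi_\alpha:=\Pi_{\Phi_\alpha}$ is then polynomial as well. Apply Lemma A.1, with filtration $\mathcal F_t^+$ and $V=NI$, on a sufficiently fine net of $\mathcal A$ with $N^{O(1)}$ points. With probability at least $1-\delta$, we obtain $\sup_\alpha\|[e_t^\circ]_{\mathcal N}\Pi_\alpha\|\lesssim\sqrt L$.

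Since $e_t(\theta^\circ)-e_t^\circ=C^\circ(F^\circ)^tx_0^\circ$, we have $E_0=[e_t^\circ]_{\mathcal N}+O(\sqrt L)$. Hence
$$
\sup_{\alpha\in\mathcal A}\|E_0\Pi_\alpha\|\lesssim\sqrt L. \tag{C.1}
$$

**Step 2: Residuals.** By (C.1) and Theorem 2(i), $R:=E_0(I-\Pi_\alpha)E_0^*\asymp NI$. With $T=E_0\Pi_\alpha-\Upsilon\Phi_\alpha$,
$$
N\Omega(\theta)=R+TT^*,\qquad N\Omega(\theta^\circ)=R+E_0\Pi_\alpha E_0^*.
$$
Thus $\Omega(\theta)\succ0$. If $\ell(\theta)\ge\ell(\theta^\circ)$, then
$$
1+\|R^{-1/2}T\|^2\le\frac{\det(N\Omega(\theta))}{\det R}\le\frac{\det(N\Omega(\theta^\circ))}{\det R}\le1+O(L/N).
$$
It follows that $\|\Upsilon\Phi_\alpha\|\lesssim\sqrt L$, and so
$$
\|[e_t(\theta)-e_t^\circ]_{\mathcal N}\|\lesssim\sqrt L,\qquad \|\Upsilon\|\lesssim\sqrt{L/N}. \tag{C.2}
$$

**Step 3: Choice of basis.** The first $n$ Taylor coefficients of $1/\alpha$ are bounded. By (C.2), those of $g_\theta-g_{\theta^\circ}$ are $O(\sqrt{L/N})$. Every model satisfies
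$$
y_{t+j}=CA^jx_t+\sum_{i=0}^jT_{j-i}\eta_{t+i}, \tag{C.3}
$$
where $T_0=[D\ I]$ and $T_j=CA^{j-1}[B\ K]$ for $j\ge1$. If $g_\theta=[g^u\ g^y]$, then
$$
\sum_jT_jq^j=(I-g^y)^{-1}[\,g^u\ \ I\,].
$$
As $g^y(0)=0$, each $T_j$ is a polynomial in the first $j+1$ coefficients of $g_\theta$. Hence $T_j-T_j^\circ=O(\sqrt{L/N})$ for $j<n$.

Let $\mathcal O_n$ stack $CA^j$, $0\le j<n$, and let $\mathcal J=\{0,\dots,N-n\}$. Subtracting (C.3) for the two models and using (C.2) gives
$$
\|[\mathcal O_nx_t-\mathcal O_n^\circ x_t^\circ]_{\mathcal J}\|\lesssim\sqrt L.
$$
For $S=(\mathcal O_n^\circ)^\dagger\mathcal O_n$, we obtain $\|[Sx_t-x_t^\circ]_{\mathcal J}\|\lesssim\sqrt L$. By (B.2), $S$ is invertible. Change the basis of $\theta$ by $S$. Then $\chi_t=x_t-x_t^\circ$ satisfies $\|[\chi_t]_{\mathcal J}\|\lesssim\sqrt L$.

**Step 4: Parameters.** On $\mathcal J'=\{0,\dots,N-n-1\}$, use
$$
(F-F^\circ)x_t+(G-G^\circ)v_t=\chi_{t+1}-F^\circ\chi_t,\qquad 
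(H-H^\circ)\varphi_t=e_t^\circ-e_t-C^\circ\chi_t.
$$
The matrices formed by the right sides are $O(\sqrt L)$. By (11) and Step 3, the least singular value of $[(x_t,v_t)]_{\mathcal J'}$ is $\gtrsim\sqrt N$. Thus $\|\theta-\theta^\circ\|\lesssim\sqrt{L/N}$.

Next,
$$
\chi_{t+1}-F\chi_t=(F-F^\circ)x_t^\circ+(G-G^\circ)v_t
$$
is a time-invariant linear function of $w_t^\circ$. Its matrix over $\mathcal J'$ is $O(\sqrt L)$, and (11) extends this bound to $\mathcal N$. The remaining $n-1$ values of $\chi_t$ are therefore $O(\sqrt L)$. This proves (12).

Up to changes of basis, the set $\{\theta\in\Theta:\ell(\theta)\ge\ell(\theta^\circ)\}$ lies in a closed ball around $\theta^\circ$ that is contained in $\Theta$. Since $\ell$ is continuous, its maximum is attained. ∎

## Appendix D: Proof of Theorem 4

This proof is deterministic. Symbols without a superscript belong to the reference. We call a matrix *negligible* if it is $O(N^{-2})$. Put $\Pi=\Pi_Z$ and $\epsilon=L^{3/2}/\sqrt N$, so that $\gamma=L\epsilon$.

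**Step 1: Transfer of Theorem 2.** By (12) and Theorem 2(ii), for every $a$,
$$
\|a^*[w_t-w_t^\circ]_{\mathcal N}\|\lesssim\sqrt{L/N}\,\|a^*[w_t^\circ]_{\mathcal N}\|.
$$
Thus $\Xi=\sum_{t\in\mathcal N}w_tw_t^*$ satisfies
$$
\Xi\gtrsim NI,\qquad w_t^*\Xi^{-1}w_t\lesssim L/N,\qquad \sum_{t\in\mathcal J}w_tw_t^*\succeq\tfrac12\Xi\quad(\mathcal J\text{ long}). \tag{D.1}
$$
These bounds also hold for subvectors of $w_t$ and their Gram matrices.

Again by (12), the bounds on $\eta_t^\circ$ in Theorem 2(i) and (iii) hold for $\eta_t$. In particular, $\Omega=\Omega^\circ+O(\sqrt{L/N})$ and $\|\lambda_t\|\lesssim\sqrt L$. We also have $\|w_t\|\lesssim N^{n+1}$.

**Step 2: Whitening the future.** Let $X=[x_t]$ and $\mathcal K=[\,F^{p-1}G\ \cdots\ G\,]$. Then $X-\mathcal KZ=F^p[x_{t-p}]$ is negligible.

Let $\mathcal O$ stack $\Omega^{-1/2}CF^j$ for $0\le j<f$. By (A.1), $\mathcal O^*\mathcal O=M\asymp I$. Define
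$$
E=[(\Omega^{-1/2}e_t,\dots,\Omega^{-1/2}e_{t+f-1})]+\mathcal O\cdot(X-\mathcal KZ).
$$
By (10), left multiplication by an invertible block triangular matrix transforms $YQ$ into
$$
\bar Y=(\mathcal O\mathcal KZ+E)Q.
$$
The terms containing future inputs vanish because $UQ=0$.

Applying the bounds of Step 1 block by block gives
$$
EE^*/N=I+O(\epsilon),\quad UU^*\asymp NI,\quad \|EU^*\|\lesssim N\epsilon,\quad \|E\Pi\|+\|U\Pi\|\lesssim L.
$$
Hence $\|E\Pi_U\|\lesssim L^{3/2}$ and $\|\Pi_U\Pi\|\lesssim L/\sqrt N$. For $Z_0=(ZZ^*)^{-1/2}Z$, it follows that
$$
Z_0QZ_0^*=I+O(L^2/N),\qquad EQZ_0^*=EZ_0^*+O(\gamma).
$$
So $ZQZ^*\asymp ZZ^*$, and $\Psi=EQZ^*(ZQZ^*)^{-1}$ satisfies
$$
\Psi Z=E\Pi+O(\gamma),\qquad \|\Psi Z\|\lesssim L. \tag{D.2}
$$
With $P=\Pi_{ZQ}$, we obtain
$$
\bar YP=(\mathcal O\mathcal K+\Psi)ZQ,\qquad 
S:=\frac{\bar Y(I-P)\bar Y^*}{N}=\frac{E(Q-P)E^*}{N}=I+O(\epsilon).
$$
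In particular, $YQY^*$ is invertible.

**Step 3: The state estimate.** The rows of $\hat{\mathcal K}ZQ$ are the $n$ leading eigenvectors of $P\Pi_{YQ}P=P\Pi_{\bar Y}P$. We use the classical relation between canonical correlations and reduced rank regression. Put $\mathcal B=(NS)^{-1/2}\bar YP$. Since
$$
\bar Y\bar Y^*=(NS)^{1/2}(I+\mathcal B\mathcal B^*)(NS)^{1/2},
$$
we have $P\Pi_{\bar Y}P=\mathcal B^*(I+\mathcal B\mathcal B^*)^{-1}\mathcal B$. The required eigenvectors are therefore the leading right singular vectors of $\mathcal B$. The canonical correlations are $\sigma_i(\mathcal B)/\sqrt{1+\sigma_i(\mathcal B)^2}$.

By (D.2),
$$
\mathcal B=(NS)^{-1/2}\mathcal O\mathcal KZQ+O(L/\sqrt N).
$$
The first term has rank $n$. Its $n$-th singular value is $\gtrsim1$, by (D.1) and $ZQZ^*\asymp ZZ^*$. Thus $\sigma_n(\mathcal B)\gtrsim1$ and $\sigma_{n+1}(\mathcal B)\lesssim L/\sqrt N$.

Let $P_1$ project onto the leading $n$-dimensional left singular space of $\mathcal B$, and let $P_0$ project onto the range of $S^{-1/2}\mathcal O$. The projectors have equal rank, so
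$$
\|P_1-P_0\|=\|(I-P_0)P_1\|\le\frac{\|(I-P_0)\mathcal B\|}{\sigma_n(\mathcal B)}\lesssim\epsilon.
$$
Consequently $J_0:=\mathcal O^*S^{-1/2}P_1S^{-1/2}=\mathcal O^*+O(\epsilon)$. The matrix $J=(J_0\mathcal O)^{-1}J_0$ satisfies
$$
J\mathcal O=I,\qquad J=M^{-1}\mathcal O^*+O(\epsilon).
$$
Now $J\bar YP=(\mathcal K+J\Psi)ZQ$ has rank $n$, and its rows are combinations of the rows of $P_1\mathcal B$. It therefore has the same row space as $\hat{\mathcal K}ZQ$. Since $ZQ$ has full row rank, we can choose the basis so that
$$
\hat{\mathcal K}=\mathcal K+J\Psi.
$$

Put $d_t=\hat x_t-x_t$, $\mathcal D=[d_t]$, $\mathcal D_+=[d_{t+1}]$ and $\Lambda=[\lambda_t]$. By (A.1), $\mathcal O^*E-\Lambda$ is negligible. Hence (D.2) gives
$$
\mathcal D=M^{-1}\Lambda\Pi+O(\gamma),
$$
which is (15). Also, $\mathcal D(I-\Pi)$ is negligible.

Summing $\|[e_{t+j}]\Pi\|\lesssim\sqrt L$ with the geometric weights from (A.1) gives $\|\Lambda\Pi\|\lesssim\sqrt L$. Thus $\|\mathcal D\|+\|J\Psi Z\|\lesssim\sqrt L$. The leverage bound for $z_{N-f+1}$ then gives $\|d_{N-f+1}\|\lesssim\sqrt L$. Using $\|[\eta_t]\Pi\|\lesssim\sqrt L$ as well, we conclude that
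$$
\|\mathcal D\|+\|\mathcal D_+\|\lesssim\sqrt L,\qquad \|\mathcal D[\eta_t]^*\|\lesssim L. \tag{D.3}
$$

**Step 4: The score controls the relevant projections.** Let $\beta=\operatorname{sc}(\theta)+\gamma$, $W=[w_t]$, $W_-=[w_{t-1}]$ and $\Phi=[\varphi_t]$.

Restricting either score sum to a long interval removes at most $2L$ terms. By Step 1, each has normalized size $O(\sqrt L\sqrt{L/N})$. The Gram matrix changes by at most a factor of two. Taking the intervals $\mathcal I$ and $\mathcal I-1$ gives
$$
\|[e_t]\Pi_\Phi\|+\|\Lambda\Pi_{W_-}\|\lesssim\beta. \tag{D.4}
$$

The vector $w_{t-1}$ is a linear function of $z_t$ plus a bounded linear function of $F^{p-1}x_{t-p}$. Thus $(I-\Pi)\Pi_{W_-}$ is negligible. Since $\|\Lambda\|\lesssim\sqrt{NL}$, (15) and (D.4) imply
$$
\|\mathcal D\Pi_{W_-}\|\lesssim\beta. \tag{D.5}
$$

Shifting the summation index gives
$$
\mathcal D_+W^*-\mathcal DW_-^*=d_{N-f+1}w_{N-f}^*-d_pw_{p-1}^*.
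$$
After multiplication by $\Xi^{-1/2}$, the right side is $O(L/\sqrt N)$. Both $WW^*$ and $W_-W_-^*$ are comparable to $\Xi$, so
$$
\|\mathcal D_+\Pi_W\|\lesssim\beta. \tag{D.6}
$$

Finally, $X=[A\ B\ K]W_-$, so (D.5) gives $\|\mathcal D\Pi_X\|\lesssim\beta$. Write a unit vector in the row space of $W$ as $a^*X+b^*[\eta_t]$. By (D.1), $\|b\|\lesssim N^{-1/2}$. Since $\|[\eta_t]\|\lesssim\sqrt N$, this also gives $\|a^*X\|\lesssim1$. Using (D.3),
$$
\|\mathcal D\Pi_W\|\lesssim\beta+L/\sqrt N\lesssim\beta. \tag{D.7}
$$

**Step 5: The final regressions.** Suppose that $RR^*\gtrsim NI$ and $\hat R=R+\Delta$ with $\|\Delta\|\lesssim\sqrt L$. Then $\hat R\hat R^*\asymp RR^*$. If $\hat T$ is the least squares coefficient of $T\hat R+\mathcal E$ on $\hat R$, then
$$
\|(\hat T-T)R\|\lesssim\|\mathcal E\hat R^*(RR^*)^{-1/2}\|\lesssim\|\mathcal E\Pi_R\|+\|\mathcal E\Delta^*\|/\sqrt N. \tag{D.8}
$$
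Both regressions in (6) have this form, with $\Delta$ equal to $\mathcal D$ padded by zero rows.

- For the state equation, $R=[(x_t,v_t)]$, $\Pi_R=\Pi_W$ and $\mathcal E=\mathcal D_+-F\mathcal D$.
- For the output equation, $R=\Phi$ and $\mathcal E=[e_t]-C\mathcal D$.

In both cases, (D.3) gives $\|\mathcal E\Delta^*\|\lesssim L$. Bounds (D.4), (D.6) and (D.7) give $\|\mathcal E\Pi_R\|\lesssim\beta$. Hence $\|[a_t]\|+\|[b_t]\|\lesssim\beta$. Both $a_t$ and $b_t$ are time-invariant linear functions of $w_t$, so (D.1) extends the bound to $\mathcal N$.

The true system with its true initial state is always a reference. The argument therefore also shows that CVA is well defined. ∎

## Appendix E: Proof of Theorem 1 and Corollary 1

**Step 1: Parameters.** Work on the events of Theorems 2 and 3. Let $\theta=\tilde\theta$ be any maximizer, in the basis given by Theorem 3. With $x_0=0$, it is a reference. Since $\rho(F)<1$, it is an interior point of $\Theta$, and (13) gives $\operatorname{sc}(\theta)=0$. By Theorem 4,
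$$
\sum_{t\in\mathcal N}\big(\|a_t\|^2+\|b_t\|^2\big)\lesssim\gamma^2.
$$
By (D.1), $\|\hat\theta-\theta\|\lesssim\gamma/\sqrt N$. This proves (9) and places $\hat\theta$ in $\mathcal S'$.

**Step 2: Predictions.** Put $\chi_t=x_t(\hat\theta)-x_t(\theta)$ and $\varepsilon_t=e_t(\hat\theta)-e_t(\theta)$. Then
$$
\chi_0=0,\qquad \chi_{t+1}=\hat F\chi_t+a_t,\qquad \varepsilon_t=-b_t-\hat C\chi_t.
$$
By (A.1) and Young's convolution inequality, $\sum_{t\in\mathcal N}(\|\chi_t\|^2+\|\varepsilon_t\|^2)\lesssim\gamma^2$. This is the second bound in (8).

**Step 3: Likelihood.** Concavity of $\log\det$ gives
$$
\ell(\theta)-\ell(\hat\theta)\le\sum_{t\in\mathcal N} e_t^*\Omega^{-1}\varepsilon_t+\frac12\sum_{t\in\mathcal N}\varepsilon_t^*\Omega^{-1}\varepsilon_t.
$$
The second sum is $O(\gamma^2)$. For the first, write $\chi_{t+1}=F\chi_t+a_t+(\hat F-F)\chi_t$. Solving this recursion and exchanging sums gives
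$$
-\sum_te_t^*\Omega^{-1}\varepsilon_t=\sum_te_t^*\Omega^{-1}\big(b_t+(\hat C-C)\chi_t\big)+\sum_t\lambda_{t+1}^*\big(a_t+(\hat F-F)\chi_t\big).
$$
The terms in $a_t$ and $b_t$ vanish by (13). Moreover, $\sum_t(\|e_t\|^2+\|\lambda_t\|^2)\lesssim N$. By Cauchy–Schwarz, the remaining terms are at most a constant times
$$
\sqrt N\cdot\frac{\gamma}{\sqrt N}\cdot\gamma=\frac{L^5}{N}.
$$
This proves Theorem 1. ∎

**Proof of Corollary 1.** Take $\delta=1/N$. Then $L=o(N^{1/5})$, and the first claim follows from (9).

For the second claim, we use the following classical result [1, Ch. 9], [2, Ch. 4]. Consider a minimal system with $\rho(A)<1$ and $\rho(F)<1$, Gaussian innovations, and independent i.i.d. inputs as in Assumption 2. In smooth identifiable local coordinates, the maximizer of $\ell$ over a small fixed compact neighborhood of the truth is asymptotically normal at rate $\sqrt N$. Its asymptotic covariance is the inverse of the Fisher information per sample.

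By Theorem 3, this local maximizer is a global one with probability tending to one. Apply the first claim with $\pi$ equal to the local coordinates. ∎

## Appendix F: Proof of Theorem 5

Take the true system and its initial state as the reference, and drop the superscript $\circ$.

**Step 1: The score.** Let $V=N\operatorname{diag}(\Gamma_k,I)$. By Theorem 2 and (B.1),
$$
V\lesssim\Xi,\qquad \log\det(I+V^{-1}\Xi)\lesssim\tau.
$$
Apply Lemma A.1 to $\phi_t=w_t$ and $\xi_t=e_{t+1+j}$, with filtration $\mathcal F_{t+1+j}$ and failure probability $2^{-j}\delta$. Simultaneously for all $j\ge0$,
$$
\Big\|\sum_{t=0}^{N-2-j}e_{t+1+j}w_t^*\,\Xi^{-1/2}\Big\|\lesssim\sqrt{\tau+j}.
$$
Summing with the weights $(CF^j)^*\Omega^{-1}=O(\bar\rho^{\,j})$ bounds the second term of the score by $O(\sqrt\tau)$. For the first term, use Lemma A.1 with $\phi_t=\varphi_t$, filtration $\mathcal F_t^+$ and the corresponding block of $V$. Thus $\operatorname{sc}(\theta)\lesssim\sqrt\tau$.

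**Step 2: Matrices.** By Theorem 4, $\|[a_t]_{\mathcal N}\|+\|[b_t]_{\mathcal N}\|\lesssim\sqrt\tau$. In particular, $\hat K$ is bounded. Direct substitution gives
$$
a_t+\hat Kb_t=(\hat A-A)x_t+(\hat B-B)u_t+(\hat K-K)e_t.
$$
Since $\Xi\gtrsim V$, this identity and the bound on $b_t$ prove (16).

**Step 3: A resolvent bound.** Let $\Delta=\hat A-A$. Fix an integer $h$ with $1\le h\le k$, and put $R=1+1/h$. Since $\Gamma_n\gtrsim I$, Lemma A.3 gives, for $i\ge1$,
$$
\sum_{j<ih}A^j(A^j)^*\lesssim\Gamma_{ih+n}\lesssim i^{2n-1}\Gamma_k.
$$
By (16), $\sum_{j<ih}\|\Delta A^j\|^2\lesssim i^{2n-1}\tau/N$. Split the resolvent series into blocks of length $h$, and use $R^h\ge2$ and Cauchy–Schwarz. For $|z|\ge R$,
$$
\|\Delta(zI-A)^{-1}\|\le\sum_{j\ge0}R^{-j}\|\Delta A^j\|\lesssim\sum_{i\ge1}2^{-i}\sqrt{\frac{h\,i^{2n-1}\tau}{N}}\lesssim\sqrt{\frac{h\tau}{N}}.
$$
Choose $h=\lfloor c'N/\tau\rfloor$ with a sufficiently small constant $c'>0$. Then
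$$
g(z):=\frac{\det(zI-\hat A)}{\det(zI-A)}=\det\big(I-\Delta(zI-A)^{-1}\big)
$$
satisfies $|g(z)-1|\le\frac12(8n)^{-n}$ for $|z|\ge R$. In particular, $\rho(\hat A)<R$.

**Step 4: Eigenvalues.** The Möbius map $\mathfrak m(z)=R(z-\mu)/(R^2-\bar\mu z)$ sends the disc $|z|<R$ onto the unit disc, and sends $\mu$ to zero. Let $\mu_i$ and $\hat\mu_i$ be the eigenvalues of $A$ and $\hat A$. Then $g\circ\mathfrak m^{-1}=\hat P/P$, where
$$
P(\omega)=\prod_{i=1}^n(\omega-\mathfrak m(\mu_i))
$$
and $\hat P$ is a nonzero multiple of $\prod_i(\omega-\mathfrak m(\hat\mu_i))$.

On the unit circle $|P|\le2^n$, so $|\hat P-P|\le\frac12(4n)^{-n}$ there. By the maximum principle, this bound holds in the whole disc.

One of the $n$ numbers $|\mathfrak m(\mu_i)|$ is zero. Hence some radius in $(0,1/2)$ is at distance at least $1/(4n)$ from all of them. On the circle of that radius, $|P|\ge(4n)^{-n}$. By Rouché's theorem, at least $l$ eigenvalues $\hat\mu$ of $\hat A$ satisfy $|\mathfrak m(\hat\mu)|<1/2$. For each of them, since $|\mu|=1$,
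$$
R|\hat\mu-\mu|<\tfrac12|R^2-\bar\mu\hat\mu|\le\tfrac12\big(R^2-1+|\hat\mu-\mu|\big).
$$
Therefore $|\hat\mu-\mu|\le R^2-1\le3/h\lesssim\tau/N$. ∎
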